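# A Logarithmic Approximation Threshold for Multiperiod Stochastic Programming with Independent Demands under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision rules make multiperiod stochastic programs tractable, but one may suspect that a cleverer method could do much better at a similar computational price. We show that in the worst case it cannot, unless the randomized exponential time hypothesis fails. We consider linear programs with fixed, semi-complete recourse, nonnegative costs, free disposal, and nonnegative demands driven by independent two-point random variables. The dimensions, the data, the deflection costs and the benchmark policy are bounded by $n$. The deflected linear decision rule, optimized by sampling, is within a factor $4\ln n$ of the benchmark, up to an additive constant. Our main result is that, under the hypothesis, no polynomial time method achieves a factor $o(\log n)$, even with simple recourse, Bernoulli demands and at most $\log n$ periods. The same threshold holds when quality is measured by inflating the uncertainty instead of the cost.

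## 1 Introduction

The scenario tree of a multiperiod stochastic program grows exponentially with the horizon. A standard response is to restrict the recourse decisions to linear decision rules (Ben-Tal et al. [3]). Chen, Sim, Sun and Zhang [7] observed that such rules can be infeasible under hard constraints. They introduced *semi-complete recourse*, under which any violation can be repaired at a finite price, and the *deflected linear decision rule*, which performs the repair. Their aim was an approximation that is both tractable and scalable across periods. This raises a basic question: how good can any such approximation be?

The complexity results known to us do not answer it. The #P-hardness results for two-stage problems concern very high accuracy (Dyer and Stougie [8], Hanasusanto, Kuhn and Wiesemann [13], Buchheim [6]), and moderate accuracy is attainable by sampling (Shapiro and Nemirovski [22]). The PSPACE-hardness result of [8] uses decision-dependent probabilities. The exponential estimates for multistage sampling [22] and dual dynamic programming (Lan [19]) apply to particular algorithms. On the positive side, there are approximation schemes for certain problems with a fixed number of stages (Swamy and Shmoys [24]) or a scalar state (Halman and Nannicini [12]), and computable bounds on the loss of a linear rule in a given instance (Kuhn, Wiesemann and Georghiou [18]).

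The closest results concern two-stage *robust* optimization. Bertsimas and Goyal [5] analyze the worst case loss of affine policies. El Housni and Goyal [9] show that, for covering problems with a budget uncertainty set, affine policies match the known hardness of approximation. Hardness in that setting comes from finding a worst case scenario, a difficulty that is absent when the objective is an expectation.

In this paper, we determine the approximation threshold, up to a constant factor, for multiperiod problems with semi-complete recourse and independent right hand side uncertainties of finite support. Let $n$ bound the dimensions, the data, the deflection costs and the entries of the benchmark policy. Suppose that costs and demands are nonnegative and that surplus is free. Under the randomized exponential time hypothesis, we prove the following.

- No polynomial time method approximates the optimal cost within a factor $o(\log n)$. This covers every method, including rolling horizon, sampling and cutting plane schemes.
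- More generally, a factor $\kappa\le c\log n$ cannot be achieved in time $n^{c\log n/(\kappa+\log\log n)}$, for some constant $c>0$.

The first bound is tight. A deflected rule that is additive in the uncertainties achieves the factor $4\ln n$, and for two-point distributions it is exactly the deflected linear decision rule of [7]. The second bound is tight for constant $\kappa>1$, up to the factor $\log\log n$ in the exponent. Both bounds also hold when the factor multiplies the uncertainty instead of the cost. In that case the positive results need no sign conditions.

The lower bound is the main contribution. It embeds the sum-check protocol of Lund et al. [20], in the form used by Babai et al. [2], in a partial Sherali–Adams relaxation [23]. The analysis of proof systems against locally consistent distributions follows Kalai, Raz and Rothblum [17], and was applied to deterministic linear programming by Kalai, Raz and Regev [16]. Our use of subexponential reductions is in the spirit of [1]. The new difficulty is that a fractional policy may serve different demands with different portions of its resources, so that no portion faces the whole protocol. We show that a linear program of polynomial size can follow each portion through $\Theta(\log n)$ periods. For this we borrow amortized equality testing from Feder et al. [10], and the link between protocols and linear programs from Yannakakis [25].

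Section 2 describes the model. Section 3 gives the guarantees for decision rules. Section 4 constructs the hard instances, and Section 5 bounds the cost of their policies. Section 6 derives the threshold, and Section 7 concludes.

**Notations** Random variables carry a tilde, and vectors and matrices are in bold face. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The symbol $\log$ denotes the logarithm to base two, and $\operatorname{avg}$ denotes a uniform average over a finite set.

## 2 A Multiperiod Model with Semi-complete Recourse

Let $\tilde z_1,\dots,\tilde z_N$ be independent primitive uncertainties with zero means and finite supports. Each is revealed in a specified period in $\{1,\dots,T\}$. Each decision variable also has a period, in $\{0,\dots,T\}$. Let $\mathcal Y$ be the set of policies in which every variable depends only on the uncertainties revealed up to its period. For $\theta\ge 0$, consider

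$$
\begin{aligned}
Z(\theta)=\min\quad & \mathrm E\big(\boldsymbol f'\boldsymbol w(\tilde{\boldsymbol z})\big)\\
\text{s.t.}\quad & \boldsymbol W\boldsymbol w(\tilde{\boldsymbol z})=\boldsymbol h^0+\theta\sum_{k=1}^N\boldsymbol h^k\tilde z_k\\
& \boldsymbol w(\tilde{\boldsymbol z})\ge \boldsymbol 0,\qquad \boldsymbol w(\cdot)\in\mathcal Y .
\end{aligned}\tag{1}
$$

The problem to be solved has $\theta=1$. Following [7], it has *semi-complete recourse* if, for each variable $i$, the linear program

$$
\bar f_i=\min\{\boldsymbol f'\boldsymbol p:\ \boldsymbol W\boldsymbol p=\boldsymbol 0,\ \boldsymbol p\ge\boldsymbol 0,\ p_i=1,\ p_j=0\text{ for all } j \text{ of earlier period than } i\}\tag{2}
$$

is feasible. We assume this throughout. We also assume $\bar f_i\ge0$, since otherwise (1) is unbounded whenever it is feasible. Let $\bar{\boldsymbol p}^i$ be an optimal solution of (2).

**Definition 1** *An instance has size $n\ge2$ if*

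- *the numbers of variables, rows, periods, primitives and support points per primitive are at most $n$;*
- *all data are ratios of integers of magnitude at most $n$; and*
- *$\bar f_i\le n$ for all $i$.*

*The number $n$ is part of the input. The benchmark $Z^*(\theta)$ is the optimal value of (1) over policies whose entries never exceed $n$.*

The benchmark is nondecreasing in $\theta$, because mixing a policy with its mean reduces $\theta$ and preserves the expected cost.

**Definition 2** *An instance is a demand problem if $\boldsymbol f\ge\boldsymbol 0$, the right hand side at $\theta=1$ is always nonnegative, and every row has its own surplus variable, of zero cost and period $T$.*

Thus the rows of a demand problem are inequalities requiring that demands be met. Their coefficients may have either sign.

**Example 1: Production and distribution.** Capacity is bought in period 0. Later production may not exceed capacity, and the net supply at each location must cover its demand. With nonnegative costs, free disposal, and emergency supply and capacity available at a price, this is a demand problem.

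**Example 2: Simple recourse.** Suppose that each row has a shortage variable and a surplus variable, both of period $T$. Any increase in another variable can be offset by these two, and they can also be increased together. Hence the recourse is semi-complete. Our hard instances are of this type.

A *method* is a randomized algorithm that reads the instance, observes the uncertainties period by period, and outputs each period's decisions before observing more. Its running time is the total along one scenario, including preprocessing. In particular, it need not write down a whole policy.

**Definition 3** *A method has ratio $\kappa(n)$ if on every demand problem its decisions are feasible and its expected cost is at most $\kappa Z^*(1)+1$. It has level of conservativeness $\kappa(n)$ if on every instance its decisions are feasible and its expected cost is at most $Z^*(\kappa)+1$. Nothing is required when the benchmark is infinite.*

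The second notion is adapted from robust optimization [4].

## 3 Approximation via Deflected Decision Rules

The results of this section use standard tools. They serve to show that our lower bounds are tight.

Every function $Y$ of the primitives has an orthogonal decomposition $Y=\sum_{U\subseteq\{1,\dots,N\}}Y^U$. Here $Y^U$ depends only on the primitives in $U$ and has zero mean in each of them (see [21, Chapter 8]). In particular,

$$Y^\emptyset=\mathrm E(Y),\qquad Y^{\{k\}}=\mathrm E(Y\mid\tilde z_k)-\mathrm E(Y),\qquad |Y^U|\le2^{|U|}\max|Y|.$$

For $0\le\rho\le1$, the sum $\sum_U\rho^{|U|}Y^U$ is the expectation of $Y$ when each primitive is kept with probability $\rho$ and resampled otherwise.

A *rule of order $d$* is a function $\boldsymbol r(\cdot)\in\mathcal Y$ with $\boldsymbol r^U=\boldsymbol 0$ for $|U|>d$. Related additive rules appear in [11]. For two-point distributions, a rule of order one is a linear decision rule. As in [7], a rule satisfying the equations of (1) is made feasible by the deflection

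$$\boldsymbol w=\boldsymbol r+\sum_i r_i^-\,\bar{\boldsymbol p}^i .$$

The best deflected rule solves

$$
\min\Big\{\boldsymbol f'\boldsymbol r^\emptyset+\sum_i\bar f_i\,\mathrm E(r_i^-):\ \boldsymbol W\boldsymbol r=\boldsymbol h^0+\sum_k\boldsymbol h^k\tilde z_k,\ \ \boldsymbol r\text{ of order }d\Big\}.\tag{3}
$$

The variables of (3) are the $n^{O(d)}$ values of the components $\boldsymbol r^U$, which we restrict to magnitude at most $2^{d+2}n^2$. The equations can be imposed component by component.

**Proposition 1** *Let $0\le Y\le n$ and $\Phi Y=\sum_{|U|\le d}\kappa^{1-|U|}Y^U$. Then $\mathrm E((\Phi Y)^-)\le n^{-3}$ in each of the following cases:*

*(a) $d=1$ and $\kappa=4\ln n$;*

*(b) $\kappa>1$ and $\kappa^d\ge n^4$.*

**Proof :** (a) We follow the entropic proof of the level-one inequality [14]. We may assume $a=\mathrm E(Y)>0$. Put $g=Y/a$ and $g_k=\mathrm E(g\mid\tilde z_k)$, so that $\Phi Y=a(\kappa+\sum_k(g_k-1))$.

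For $x\ge0$ we have $e^{1-x}\le3-2x+x\ln x$. Indeed, the difference and its derivative vanish at $x=1$, and its second derivative is $1/x-e^{1-x}\ge0$. Therefore $\mathrm E(e^{1-g_k})\le\exp(\mathrm E(g_k\ln g_k))$. Relative entropy with respect to a product distribution is superadditive, so

$$\sum_k\mathrm E(g_k\ln g_k)\le\mathrm E(g\ln g)\le\ln(n/a).$$

Using $x^-\le e^{-x}$ and independence,

$$\mathrm E((\Phi Y)^-)\le ae^{-\kappa}\prod_k\mathrm E(e^{1-g_k})\le ne^{-\kappa}=n^{-3}.$$

(b) The full sum $\sum_U\kappa^{1-|U|}Y^U$ is nonnegative. By orthogonality, the omitted terms have root mean square at most $\kappa^{-d}n\le n^{-3}$. ■

**Theorem 1**

*(a) The deflected rule of order one gives a polynomial time method with ratio and level of conservativeness $4\ln n$.*

*(b) For $0<\delta\le1$, the deflected rule of order $\lceil4\ln n/\ln(1+\delta)\rceil$ gives a method with ratio and level of conservativeness $1+\delta$, running in time $n^{O(\delta^{-1}\log n)}$.*

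**Proof :** Let $\kappa$ be the claimed factor, and apply $\Phi$ to policies componentwise. This preserves nonanticipativity.

If $\boldsymbol w$ attains $Z^*(\kappa)$, then $\Phi\boldsymbol w/\kappa$ is feasible in (3). By Proposition 1, its objective value is at most $Z^*(\kappa)+1/n$.

If $\boldsymbol w$ attains $Z^*(1)$ in a demand problem, then $\boldsymbol W\Phi\boldsymbol w=\kappa\boldsymbol h^0+\sum_k\boldsymbol h^k\tilde z_k$. Adding $(\kappa-1)\boldsymbol h^0\ge\boldsymbol 0$ to the surplus variables gives a feasible solution of (3), with objective value at most $\kappa Z^*(1)+1/n$.

It remains to solve (3). Sample average approximation gives an $\epsilon$-optimal solution with probability $1-\eta$, using a number of samples polynomial in the dimension, the diameter, the Lipschitz constant, $1/\epsilon$ and $\log(1/\eta)$ [22]. Here the first three quantities are $n^{O(d)}$, and the sampled problem is a linear program. Hence an expected error of at most $1/2$ is attained in time $n^{O(d)}$. ■

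Theorem 1 concerns the expectation in (3) itself. We do not claim the same guarantee for the second order cone bound on it proposed in [7].

## 4 A Family of Hard Instances

Call a formula in conjunctive normal form *sparse* if each clause has at most three literals and each variable occurs at most three times. For a large integer $b$, put

$$
\ell=\lceil7\log b\rceil,\quad q=2^\ell,\quad L=\lfloor b/\ell\rfloor,\quad \sigma=\lfloor\tfrac12\log b\rfloor,\quad D=4\sigma2^\sigma,\quad T=b,\quad J=3b.
$$

For large $b$ we have $b/15\le L\sigma\le b$, $D\le b$ and $q^{D+1}\le2^b$. This section and the next prove the following unconditional result.

**Theorem 2** *There are absolute constants $b_0$ and $C_0\ge1$ with the following property. Let $b\ge b_0$ and $1\le K\le L$ be integers, and let a sparse formula with at most $Kb/15$ variables be given. In randomized time $2^{O(b)}$ one can construct a demand problem of size $n=2^{C_0b}$, with simple recourse and $T=b$, whose nonzero demands are i.i.d. Bernoulli variables, such that:*

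*(a) if the formula is unsatisfiable, then $Z^*(\kappa)\le2\kappa$ for $1\le\kappa\le b$;*

*(b) if it is satisfiable, then with probability at least $0.99$ the constructed instance has the property that every feasible policy costs at least $b/(5K)$ with probability at least $0.9$.*

Informally, the policy buys a resource in period 0 and uses it to serve about $b$ random demands. Each unit of the resource must carry a proof that the formula is unsatisfiable, and the demands it serves act as random challenges to that proof. A correct proof survives all challenges, so one unit suffices. A false proof rarely survives $K$ challenges, so about $b/K$ units are needed.

### 4.1 Encoding the formula

Let $\mathbb F$ be the field with $q$ elements, identified as a vector space with $\{0,1\}^\ell$. The elements of $\Sigma=\mathbb F^L$ are called *items*. Note that $|\Sigma|\le2^b$. Fix $H\subset\mathbb F$ with $2^\sigma$ elements, and a bijection between $H$ and $\{0,1\}^\sigma$.

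Add unused variables so that the formula has exactly $KL\sigma\le b^2$ variables. Truth assignments then correspond to points of $H^{KL}$. By interpolation, the value of variable $i$ is a polynomial $B_i$, of degree less than $2^\sigma$, in one coordinate of that point.

For each clause, take the factor $1-\prod(1-B)$, where $B$ ranges over its literals, written as $B_i$ or $1-B_i$. For each variable, take the factor $1+(\omega_i-1)B_i$, where the $\omega_i$ are independent and uniform in $\mathbb F$. These are the only random choices in the construction. Denote the factors by $P_1,\dots,P_M$, where $M\le4b^2$, and their product by $P$.

The polynomial $P$ has degree at most $D$ in each coordinate. We also regard it as a function of $K$ items. Each factor depends on at most three of these items. For $r\in\mathbb F^i$ with $0\le i\le KL$, define

$$P[r]=\sum_{r'\in H^{KL-i}}P(r,r').$$

Then $P[\emptyset]$ is the sum, over all satisfying assignments, of $\prod_{i\text{ true}}\omega_i$. It is zero if the formula is unsatisfiable. Otherwise it is a nonzero multilinear polynomial in the $\omega_i$, and it vanishes with probability at most $b^2/q\le0.01$.

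### 4.2 Symbols and rules

We first describe a discrete system, whose unknowns we call *symbols*. For a *seed* $s\in\Sigma$, the *hash* of an item $a$ is $\langle s,a\rangle=\sum_i s_ia_i$, read as a string of $\ell$ bits. The hashes of two distinct items agree in their first $j$ bits for exactly a fraction $2^{-j}$ of the seeds.

A *chain* is a sequence $S=((t_1,x_1),\dots,(t_j,x_j))$ with $0\le j\le K$, $1\le t_1<\dots<t_j\le T$ and $x_i\in\{0,1\}^\ell$. Its period is $t_j$, or 0 if it is empty. There are at most $(Tq+1)^K\le2^{2b}$ chains.

In the following table, $s,a\in\Sigma$ and $1\le t\le T$, and $x$ is a binary string of length between 1 and $\ell$. A symbol indexed by $t$ has period $t$, and a symbol indexed by $S$ has the period of $S$.

| Symbol | Values | Further indices |
|---|---|---|
| service bit $m(t,a)$ | $\{0,1\}$ | |
| flag $e(s,t,x)$ | $\{0,1\}$ | |
| witness $u(s,t,x)$ | $\Sigma\cup\{\bot\}$ | |
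| claim $c(s,S,r)$ | $\mathbb F$ | $r\in\mathbb F^i$, $0\le i\le L$; only $r=\emptyset$ if $S$ has length $K$ |
| message $g(s,S,r)$ | polynomials over $\mathbb F$ of degree at most $D$ | $r\in\mathbb F^i$, $0\le i<L$; $S$ of length less than $K$ |
| product $\pi(s,S,j)$ | $\mathbb F$ | $0\le j\le M$; $S$ of length $K$ |

We abbreviate $c(s,S,\emptyset)$ to $c(s,S)$. The rules below are imposed for all applicable indices. Each equation or implication is a separate rule, and involves at most five symbols.

**(R1)** $e(s,t,x)=1$ if and only if $u(s,t,x)\ne\bot$.

**(R2)** If $u(s,t,x)=a$, then $m(t,a)=1$ and $x$ is a prefix of $\langle s,a\rangle$.

**(R3)** If $m(t,a)=1$ and $x$ is a prefix of $\langle s,a\rangle$, then $e(s,t,x)=1$.

**(R4)** $c(s,\emptyset)=0$.

**(R5)** $\sum_{y\in H}g(s,S,r)(y)=c(s,S,r)$, and $g(s,S,r)(y)=c(s,S,ry)$ for each $y\in\mathbb F$.

**(R6)** If $S^+$ is $S$ extended by $(t,x)$ and $u(s,t,x)=a$, then $c(s,S^+)=c(s,S,a)$.

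**(R7)** For $S$ of length $K$: $\pi(s,S,0)=1$, $\pi(s,S,M)=c(s,S)$, and

$$\pi(s,S,j)=\pi(s,S,j-1)\,P_j\big(u(s,t_1,x_1),\dots,u(s,t_K,x_K)\big).$$

Here $\bot$ is read as the zero item, and the rule involves only the witnesses on which $P_j$ depends.

### 4.3 The stochastic program

A *probe* is specified by one seed $s$ and by binary strings $x_1,\dots,x_T$, each of length between 0 and $\ell$, with total length at most $15b$. It consists of the flags $e(s,t,x)$ for which $x$ is a nonempty prefix of $x_t$. A *view* is any subset of the union of a probe and at most five further symbols. An assignment of values to a view is *admissible* if it satisfies every rule whose symbols all belong to that view.

There are $2^{O(b)}$ probes, since the strings can be listed with separators in at most $16b$ characters. There are $2^{O(b)}$ symbols, each with at most $2^b+1$ values. Hence there are $2^{O(b)}$ admissible assignments, and they can be listed in time $2^{O(b)}$.

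For each admissible assignment $\alpha$, introduce a decision variable $\mu(\alpha)\ge0$. Its period is the latest period of a symbol that $\alpha$ assigns. Set $\mu(\alpha)=0$ for inadmissible $\alpha$. The variable of the empty assignment has period 0 and is denoted by $\mu_0$.

Whenever $\alpha$ assigns a view $V$, the symbol $X$ is not in $V$, and $V\cup\{X\}$ is a view, we impose the consistency row

$$\mu(\alpha)=\sum_{y}\mu(\alpha\wedge X=y),\tag{4}$$

where $y$ ranges over the values of $X$. We also impose the budget rows

$$\sum_{t,a}\mu(\gamma\wedge m(t,a)=1)\le J\mu(\gamma),\tag{5}$$

where $\gamma$ is either empty or a single condition $m(t',a')=1$.

The demands $\tilde\xi_{t,a}$ are independent Bernoulli variables with mean $\beta=1/|\Sigma|$, and $\tilde\xi_{t,a}$ is revealed in period $t$. Up to scale, the primitives $\tilde\xi_{t,a}-\beta$ have the two-point distribution used in the experiments of [7].

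Write (4) and (5) as a list of inequalities $\boldsymbol A\boldsymbol\mu\ge\boldsymbol 0$. The instance is

$$
\begin{aligned}
\min\quad&\mathrm E\Big(\mu_0+\sum_{t,a}o_{t,a}+\Lambda\,\boldsymbol 1'\boldsymbol v\Big)\\
\text{s.t.}\quad&\mu(m(t,a)=1)+o_{t,a}\ge\tilde\xi_{t,a}\qquad\forall t,a\\
&\boldsymbol A\boldsymbol\mu+\boldsymbol v\ge\boldsymbol 0\\
&\boldsymbol\mu,\boldsymbol o,\boldsymbol v\ge\boldsymbol 0\ \text{ and nonanticipative.}
\end{aligned}\tag{6}
$$

The variables $\boldsymbol o$ and $\boldsymbol v$ have period $T$. The penalty $\Lambda=2^{O(b)}$ is fixed in Section 5.3. After adding surplus variables, (6) is a demand problem with simple recourse. Its dimensions, data and deflection costs are bounded by $2^{O(b)}$, so it has size $2^{C_0b}$ for a sufficiently large integer $C_0$.

**Proof of Theorem 2(a) :** We assign values to all symbols. Order the realized demands by period, breaking ties in a fixed way. Set $m(t,a)=1$ for the first $J$ of them, and $m(t,a)=0$ otherwise. Let $u(s,t,x)$ be the first item served in period $t$ whose hash has prefix $x$, or $\bot$ if there is none. Define the flags by (R1).

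For a seed and a chain $S$, let $\zeta$ be the concatenation of the witnesses of $S$, with $\bot$ read as the zero item. Set $c(s,S,r)=P[\zeta r]$, let $g(s,S,r)$ be the polynomial $y\mapsto P[\zeta ry]$, and let $\pi(s,S,j)=\prod_{i\le j}P_i(\zeta)$.

Since $P[\emptyset]=0$, all rules hold. Each symbol depends only on the demands up to its period. Let $\mu(\alpha)$ be 1 if $\alpha$ agrees with these values, and 0 otherwise. Then (4) and (5) hold and $\mu_0=1$. If $\tilde X$ is the total demand, the expected shortage is

$$\mathrm E\big((\tilde X-J)^+\big)\le2^{-J}\mathrm E(2^{\tilde X})\le2^{-3b}e^b\le1.$$

Hence $Z^*(1)\le2$. Finally, $\beta+\kappa(\tilde\xi_{t,a}-\beta)\le\kappa\tilde\xi_{t,a}$. So $\kappa$ times this policy, with the surplus adjusted, is feasible at $\theta=\kappa$. Its entries are $O(b^2)\le n$. ■

## 5 Bound on the Cost of a Policy

We now assume $P[\emptyset]\ne0$. Fix a realization of the demands and a vector $\boldsymbol\mu\ge\boldsymbol 0$. In Sections 5.1 and 5.2, we assume that $\boldsymbol\mu$ satisfies (4) and (5) exactly.

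For a condition $E$ whose symbols form a view, let $\mu(E)$ be the total mass of the assignments to those symbols that satisfy $E$. By (4), this mass is unchanged if it is computed in a larger view. We may therefore use the rules and union bounds as in an ordinary measure space, *provided that the symbols in each step form a view*. Every step below involves one probe and at most five further symbols.

### 5.1 Following the served demands

Let $\mathcal T$ be the set of periods with exactly one demand. For $t\in\mathcal T$, let $a_t$ be the demanded item. Fix a seed $s$, and let $x_t^j$ be the first $j$ bits of $\langle s,a_t\rangle$.

Consider the following decision tree. It processes the periods of $\mathcal T$ in increasing order. In period $t$, it reads the flags $e(s,t,x_t^1),e(s,t,x_t^2),\dots$ until it finds a zero or has read all $\ell$ of them. The period is a *hit* if all $\ell$ flags equal one, and a *miss* otherwise. At the end of a period, the tree stops

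- at a *complete* leaf, if there have been $K$ hits;
- at an *overflow* leaf, if more than $4J$ ones have been read in missed periods.

A leaf reached after all of $\mathcal T$, with neither event occurring, is *ordinary*.

A path reads at most $T+K\ell+4J+\ell\le15b$ flags, so its flags form a probe. We identify a node $\lambda$ with the values read on the way to it. By (4), for any condition $E$ on at most five symbols, $\mu(\lambda\wedge E)$ is the sum of the corresponding masses at the children of $\lambda$. In particular,

$$\sum_{\lambda\text{ leaf}}\mu(\lambda\wedge E)=\mu(E).\tag{7}$$

Let $\Gamma_s$ be the total mass of the complete leaves. Let $\Delta_{t,j}$ be the condition $u(s,t,x_t^j)\notin\{\bot,a_t\}$, which says that the witness is an item other than the demanded one. By (R2),

$$\mu(\gamma\wedge\Delta_{t,j})\le\sum_{a\ne a_t}\mathbf 1\{x_t^j\text{ is a prefix of }\langle s,a\rangle\}\ \mu(\gamma\wedge m(t,a)=1).$$

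The masses on the right do not depend on $s$. Averaging over seeds and using (5), we obtain, for every $\gamma$ allowed in (5),

$$\operatorname{avg}_s\sum_{t\in\mathcal T}\mu(\gamma\wedge\Delta_{t,j})\le2^{-j}J\mu(\gamma).\tag{8}$$

**Proposition 2** *We have*

$$\frac34\sum_{t\in\mathcal T}\mu(m(t,a_t)=1)\le K\mu_0+T\operatorname{avg}_s\Gamma_s .$$

**Proof :** Let $\lambda$ be an overflow leaf, and suppose that it read $e(s,t,x_t^j)=1$ in a missed period $t$. By (R1), the corresponding witness is not $\bot$. It is not $a_t$ either, since (R2) and (R3) would then force every flag read in period $t$ to be one. Hence $\mu(\lambda\wedge\gamma)=\mu(\lambda\wedge\gamma\wedge\Delta_{t,j})$.

Each overflow leaf has more than $4J$ such pairs $(t,j)$. By (7) and (8),

$$
\operatorname{avg}_s\sum_{\lambda\text{ overflow}}\mu(\lambda\wedge\gamma)\le\frac1{4J}\sum_{j=1}^{\ell}2^{-j}J\mu(\gamma)\le\frac14\mu(\gamma).\tag{9}
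$$

Now let $\gamma_t$ be the condition $m(t,a_t)=1$, and split $\sum_{t\in\mathcal T}\mu(\gamma_t)$ over the leaves by (7). At an ordinary leaf, (R3) gives $\mu(\lambda\wedge\gamma_t)=0$ unless $t$ is a hit, so the ordinary leaves contribute at most $K\mu_0$. The complete leaves contribute at most $T\Gamma_s$. By (9), the overflow leaves contribute at most a quarter of the total, on average over $s$. ■

### 5.2 Bounding the mass of complete leaves

Let $\mathcal F_t$ be the set of nodes reached once all periods up to $t$ have been processed, including the leaves at which the tree has already stopped. Thus $\mathcal F_0$ contains only the root, and $\mathcal F_T$ is the set of leaves. A node of $\mathcal F_t$ is *active* if it is neither a complete leaf nor an overflow leaf.

For $\lambda\in\mathcal F_t$, let $S_\lambda$ be the chain of pairs $(\tau,x_\tau^\ell)$ over its hits $\tau$. Let $\zeta_\lambda$ be the concatenation of the corresponding demanded items $a_\tau$. Let $R_\lambda$ be the condition $c(s,S_\lambda)=P[\zeta_\lambda]$, which says that the current claim is right. For every period $t$ and item $a$, define

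$$
G_t(a)=\operatorname{avg}_s\sum_{\lambda\in\mathcal F_{t-1}\text{ active}}\mu\big(\lambda\wedge\neg R_\lambda\wedge c(s,S_\lambda,a)=P[\zeta_\lambda a]\big).\tag{10}
$$

This is the mass on which the challenge $a$ would turn a wrong claim into a right one. Note that the function $G_t$ depends only on demands and decisions of periods before $t$.

**Proposition 3** *We have*

*(a) $\displaystyle\operatorname{avg}_s\Gamma_s\le(M+1)\frac Jq\mu_0+\sum_{t\in\mathcal T}G_t(a_t)$;*

*(b) $\displaystyle\operatorname{avg}_aG_t(a)\le\frac{LD}q\mu_0$ for every $t$.*

**Proof :** (a) Fix $s$, and put

$$Q_t=\sum_{\lambda\in\mathcal F_t}\mu(\lambda\wedge R_\lambda),\qquad \varphi_s=\sum_{t\in\mathcal T}\mu(\Delta_{t,\ell}).$$

Since $P[\emptyset]\ne0$, rule (R4) gives $Q_0=0$. If $t\notin\mathcal T$, then $Q_t=Q_{t-1}$.

Let $t\in\mathcal T$, and let $\lambda\in\mathcal F_{t-1}$ be active. Exactly one of its descendants in $\mathcal F_t$, say $\lambda^+$, records a hit at $t$. The others keep the condition $R_\lambda$. Hence the contribution of $\lambda$ to $Q_t-Q_{t-1}$ is

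$$\mu(\lambda^+\wedge R_{\lambda^+})-\mu(\lambda^+\wedge R_\lambda)\le\mu(\lambda^+\wedge\neg R_\lambda\wedge R_{\lambda^+}).$$

On $\lambda^+$, the witness $u(s,t,x_t^\ell)$ is not $\bot$. So either $\Delta_{t,\ell}$ holds, or this witness is $a_t$ and (R6) gives $c(s,S_{\lambda^+})=c(s,S_\lambda,a_t)$. The contribution is therefore at most

$$\mu(\lambda\wedge\Delta_{t,\ell})+\mu\big(\lambda\wedge\neg R_\lambda\wedge c(s,S_\lambda,a_t)=P[\zeta_\lambda a_t]\big).$$

Summing over $\lambda$ and $t$, and averaging over $s$, we obtain

$$\operatorname{avg}_sQ_T\le\operatorname{avg}_s\varphi_s+\sum_{t\in\mathcal T}G_t(a_t).\tag{11}$$

Next, let $\lambda$ be a complete leaf. Let $E_j$ be the condition $\pi(s,S_\lambda,j)\ne\prod_{i\le j}P_i(\zeta_\lambda)$. By (R7), $\mu(\lambda\wedge E_0)=0$. If $E_j$ holds on $\lambda$, then either $E_{j-1}$ holds, or one of the at most three witnesses used by $P_j$ differs from the demanded item. None of these witnesses is $\bot$, so

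$$\mu(\lambda\wedge E_j)\le\mu(\lambda\wedge E_{j-1})+\sum_{t\in\mathcal T}\mu(\lambda\wedge\Delta_{t,\ell}).$$

Also $\mu(\lambda\wedge E_M)=\mu(\lambda\wedge\neg R_\lambda)$ by (R7). Summing over $j$ and over the complete leaves gives

$$\sum_{\lambda\text{ complete}}\mu(\lambda\wedge\neg R_\lambda)\le M\varphi_s .$$

Thus $\Gamma_s\le Q_T+M\varphi_s$. By (8) with $\gamma$ empty, $\operatorname{avg}_s\varphi_s\le J\mu_0/q$. Together with (11), this proves (a).

(b) Fix $s$ and an active $\lambda\in\mathcal F_{t-1}$. For $r\in\mathbb F^i$ with $0\le i\le L$, put

$$\eta(r)=\mu\big(\lambda\wedge\neg R_\lambda\wedge c(s,S_\lambda,r)=P[\zeta_\lambda r]\big).$$

Then $\eta(\emptyset)=0$. For $i<L$, let $g^*$ be the polynomial $y\mapsto P[\zeta_\lambda ry]$, which has degree at most $D$. By (R5),

$$\eta(ry)=\sum_{g:\ g(y)=g^*(y)}\mu\big(\lambda\wedge\neg R_\lambda\wedge g(s,S_\lambda,r)=g\big).$$

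The term $g=g^*$ is at most $\eta(r)$, by (R5) and the identity $\sum_{y\in H}g^*(y)=P[\zeta_\lambda r]$. Any other $g$ agrees with $g^*$ at no more than $D$ points. Hence

$$\operatorname{avg}_y\eta(ry)\le\eta(r)+\frac Dq\mu(\lambda).$$

Applying this $L$ times gives $\operatorname{avg}_a\eta(a)\le(LD/q)\mu(\lambda)$. The active nodes have total mass at most $\mu_0$, which proves (b). ■

### 5.3 Choosing the penalty

A policy may violate (4) and (5) at a price, so we need a perturbed form of these bounds.

**Proposition 4** *There is an absolute integer constant $C_1$ such that, if $\boldsymbol\mu\ge\boldsymbol 0$ violates each row of (4) and (5) by at most $\nu$, then*

$$
\frac34\sum_{t\in\mathcal T}\mu(m(t,a_t)=1)\le K\mu_0+\frac{T(M+1)J}{q}\mu_0+T\sum_{t\in\mathcal T}G_t(a_t)+2^{C_1b}\nu,\tag{12}
$$

$$
\operatorname{avg}_aG_t(a)\le\frac{LD}{q}\mu_0+2^{C_1b}\nu\qquad\forall t.\tag{13}
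$$

*Here each mass is computed in the view formed by the symbols that its condition names.*

**Proof :** Each view still carries a nonnegative measure on its admissible assignments. Let $V\subseteq V'$ be views, and add the symbols of $V'\setminus V$ one at a time. This uses each row of (4) at most once. So the masses of a condition computed in $V$ and in $V'$ differ by at most $2^{O(b)}\nu$.

Every step in the proofs of Propositions 2 and 3 is a comparison within one view, a change of view, or an application of (5). Steps of the first kind remain exact, and each of the others incurs an error of at most $2^{O(b)}\nu$. The steps are indexed by a bounded number of seeds, nodes, periods, items, strings, factors and polynomials, so there are $2^{O(b)}$ of them. They are combined linearly, with multipliers that do not depend on $\boldsymbol\mu$ and are at most $2^{O(b)}$. The total error is therefore at most $2^{O(b)}\nu$. ■

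We set $\Lambda=2^{(C_1+1)b}$.

**Proof of Theorem 2(b) :** With probability at least $0.99$ we have $P[\emptyset]\ne0$. Assume this, and consider any feasible policy. If it is randomized, condition on its random choices.

The periods belong to $\mathcal T$ independently, each with probability $(1-\beta)^{|\Sigma|-1}\ge1/e$. Hence $|\mathcal T|\ge b/3$ with probability tending to one as $b$ grows.

The nonnegative function $G_t$ is determined before period $t$. Given the past and the event $t\in\mathcal T$, the item $a_t$ is uniform. By Markov's inequality, the event

$$t\in\mathcal T,\qquad\operatorname{avg}_aG_t(a)\le2b^{-4},\qquad G_t(a_t)>b^{-2}$$

has probability at most $2b^{-2}$. Thus, for large $b$, with probability at least $0.9$ none of these $b$ events occurs and $|\mathcal T|\ge b/3$.

Consider such a realization, and let $C$ be its cost. If $C\ge b$, there is nothing to prove. Otherwise $\mu_0\le b$, and the rows are violated by at most $\nu=b/\Lambda$, so that $2^{C_1b}\nu\le b^{-4}$. Since $q\ge b^7$, inequality (13) gives $\operatorname{avg}_aG_t(a)\le2b^{-4}$ for all $t$. Therefore $G_t(a_t)\le b^{-2}$ for all $t\in\mathcal T$.

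The second term on the right of (12) is at most $15b^{-2}$, and the third is at most 1. Hence the right hand side of (12) is at most $K\mu_0+2$. The demand rows now give

$$\frac34\Big(\frac b3-\sum_{t,a}o_{t,a}\Big)\le K\mu_0+2 .$$

Since $C\ge\mu_0+\sum_{t,a}o_{t,a}$, it follows that $KC\ge b/4-2\ge b/5$. ■

## 6 The Approximation Threshold

The *randomized exponential time hypothesis* states that, for some $\epsilon>0$, no randomized algorithm with error probability at most $1/3$ decides 3-SAT on $v$ variables in time $O(2^{\epsilon v})$. By the sparsification lemma [15], followed by the standard replacement of each variable by a cycle of copies, the same then holds for sparse formulas, with another constant $\epsilon_0>0$.

**Theorem 3** *Assume the randomized exponential time hypothesis. There is a constant $c>0$ with the following property. Let $\kappa(n)\ge1$ be a nondecreasing, polynomial time computable integer function with $\kappa(n)\le c\log n$ for large $n$. Then no method with running time*

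$$O\Big(n^{\,c\log n/(\kappa(n)+\log\log n)}\Big)$$

*has ratio $\kappa(n)$ or level of conservativeness $\kappa(n)$. Nor can an algorithm with this running time output, with probability at least $2/3$, a number between $Z(1)$ and $\kappa(n)Z^*(1)+1$.*

*These statements hold even for demand problems with simple recourse and $T\le\log n$, whose nonzero demands are i.i.d. Bernoulli variables.*

**Proof :** Let $c\le1/(300C_0)$ be a positive rational number, and suppose that such a method exists. For large $b$, put

$$n_b=2^{C_0b},\qquad\kappa_b=\kappa(n_b),\qquad K_b=\min\Big\{L,\Big\lfloor\frac b{150\kappa_b}\Big\rfloor\Big\}.$$

Since $\kappa_b\le cC_0b$, for large $b$ we have

$$K_b\ge\frac b{300(\kappa_b+\log b)}\ge\frac1{600cC_0}.\tag{14}$$

Given a sparse formula with $v$ variables, where $v$ is large, choose the least sufficiently large $b$ with $K_bb\ge15v$. Since $\kappa$ is nondecreasing, $K_b\le K_{b-1}+1$, and hence $K_bb\le60v$.

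Construct the instance of Theorem 2 with $K=K_b$. Sample one scenario and run the method on it. Answer "unsatisfiable" if and only if the realized cost is less than $30\kappa_b$.

If the formula is unsatisfiable, either guarantee and Theorem 2(a) bound the expected cost by $2\kappa_b+1\le3\kappa_b$. Costs are nonnegative, so the answer is correct with probability at least $0.9$. If the formula is satisfiable, Theorem 2(b) shows that the cost is at least $b/(5K_b)\ge30\kappa_b$ with probability at least $0.89$.

An estimate of the value can be used in the same way. In the first case the estimate should be at most $3\kappa_b$. In the second case $Z(1)\ge27\kappa_b$ with probability at least $0.99$. A constant number of repetitions brings the error probability below $1/3$.

By (14), the exponent of $n_b$ in the running time of the method is at most $300cC_0K_b$, and also $1\le600cC_0K_b$. The whole procedure, including the construction, therefore takes time $2^{O(cK_bb)}=2^{O(cv)}$, where the constant in the exponent is absolute. For sufficiently small $c$ this is $O(2^{\epsilon_0v})$, a contradiction. ■

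Combining Theorems 1 and 3 gives the threshold.

**Theorem 4** *Assume the randomized exponential time hypothesis, and consider instances of (1) of size $n$ with semi-complete recourse and independent two-point primitives.*

*(a) The deflected linear decision rule achieves ratio and level of conservativeness $4\ln n$ in polynomial time.*

*(b) For every integer $A\ge1$, no method running in time $O(n^A)$ achieves ratio or level of conservativeness $\frac{c}{2A}\log n$.*

*Hence no polynomial time method improves on the worst case guarantee of the deflected linear decision rule by more than a constant factor. For general finite supports, the same holds with the deflected rule of order one.*

**Proof :** Part (a) is Theorem 1(a). For (b), both guarantees become weaker as $\kappa$ increases, so it suffices to consider $\kappa(n)=\lceil\frac c{2A}\log n\rceil$. The exponent in Theorem 3 then tends to $2A$, and so exceeds $A$ for large $n$. ■

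## 7 Conclusions

For the model studied here, and under the randomized exponential time hypothesis, the logarithmic loss of the deflected linear decision rule is unavoidable for any polynomial time method. Richer rules and repeated reoptimization may perform better on particular instances, but they cannot change the order of the worst case guarantee.

Our hard instances use rare demands, coefficients of both signs and polynomially large penalties. The theorems therefore leave room for better guarantees under Gaussian uncertainties or network structure. We have also not shown that the running time in Theorem 3 can be attained for factors strictly between a constant and $\log n$.
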